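# Nearly tight congestion bounds for global routing on grids with precomputed pools of Steiner trees

Claude

*Autonomous unpublished manuscript*

**Keywords:** Steiner tree; Global routing; Candidate pool; Semi-oblivious routing; Lower bound

## Abstract

A global router may prepare a small pool of Steiner trees for each net and then select one tree per net to reduce overflow. We show how far this approach can go when each pool is a deterministic function of its own net. Consider the $N\times N$ grid with equal edge capacities, nets with $n\ge2$ pins, and pools of $K$ trees.

For fixed $n$ and $K$, every way of building the pools has an instance that is routable without overflow, but on which every selection, even a fractional one, overloads some edge by a factor $N^{n/(K+3n-1)-o(1)}$. Conversely, there are pools whose best selection is always within a factor $N^{n/(K+n)+o(1)}$ of the optimal congestion. Thus, for fixed $n$ and $0<\varepsilon<1$, the pool size needed for ratio $N^{\varepsilon+o(1)}$ lies between $n/\varepsilon-3n$ and $n/\varepsilon-n+1$. If $n$ is at most polylogarithmic in $N$, then $\Theta(n\log N/\log\log N)$ trees are necessary and sufficient for a polylogarithmic ratio.

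## 1. Introduction

Global routing connects the pins of many nets through a grid whose edges have limited capacity. Samanta, Erzin, Raha, Shamardin, Takhonov and Zalyubovskiy [10] treat it in two stages. First, a pool of trees is built for each net by their delay-driven algorithms MAD and IMAD and by FLUTE [4]. Then a gradient method selects from all pools concurrently. In the experiments the pools are supplemented by history based trees and have at most seven members. The authors relate the quality of the result to the diversity of the pools, and leave further reduction of the remaining overflow for future work.

The gradient method approaches the best fractional selection from the given pools. A simple example shows that this can be far from the best routing. For $0\le i<N/2$, let net $i$ connect $(i,0)$ to $(N/2+i,N-1)$, and let its pool consist of the two L-shaped paths. These paths share no edge, so the pool is as diverse as possible. Yet every candidate crosses the middle of the grid in the top or bottom row, so some edge has load at least $N/4$. If net $i$ crosses in row $i$ instead, the paths are edge-disjoint. We ask how much of this loss a better generator of candidates can remove.

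For two-pin nets this is the question of *semi-oblivious routing*. The case of one fixed path goes back to Borodin and Hopcroft [2]. Hajiaghayi, Kleinberg and Leighton [6], motivated partly by VLSI design, proved that polynomially many paths per pair still lose a factor $\Omega(\log N/\log\log N)$ on grids. Busch, Magdon-Ismail and Xi [3] bounded the randomness needed on a grid when each packet chooses its path independently.

The closest work is by Zuzic, Haeupler and Roeyskoe [11]. For constant $K$ and $\{0,1\}$-demands, they show that $K$ paths per pair give ratio $|V|^{O(1/K)}$ in every simple graph. They also prove a lower bound of about $|V|^{1/(2K)}$ on specially built graphs. This determines the exponent up to a constant factor, for paths in worst-case graphs. We know of no corresponding bounds for pools of multi-pin trees.

We show that on the grid, for fixed $n$ and $K$, the exponent lies between
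$$\frac{n}{K+3n-1}\qquad\text{and}\qquad\frac{n}{K+n}.$$
The quality of the best pools is therefore governed by the number of trees *per pin*. The two exponents are asymptotically equal as $K/n$ grows, which also gives the leading constant for two-pin nets.

The lower bounds cover MAD, IMAD and FLUTE with fixed tie-breaking, and any deterministic replacement that looks at one net at a time. They do not cover history based generation, which looks at other nets, or random choices made after the instance is fixed.

Section 2 states the problem and the results. Section 3 builds hard instances for all values of the parameters, and Section 4 improves the exponent for large pools. Section 5 constructs nearly optimal pools, and Section 6 concludes. The appendix proves the combinatorial lemma used in Section 4.

## 2. Problem formulation

The global graph is the grid on $\{0,\dots,N-1\}^2$, where $N$ is a power of two. We write $|v-v'|$ for the $\ell_\infty$ distance and $a_+=\max\{a,0\}$. Logarithms without a base are binary.

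A *net* is a tuple $X=(X_1,\dots,X_n)$ of distinct vertices, called *pins*, where $2\le n\le N$. The pin $X_1$ is the source and the others are sinks. An *instance* is a finite list of nets. A *routing* gives each net a Steiner tree. The *load* $y_e$ is the number of trees containing edge $e$, and the *congestion* is $\max_e y_e$. For unit capacities, the overflow penalty minimized in [10] is
$$f=\sum_e (y_e-1)_+^2 .$$

A *$K$-pool rule* assigns to every net $X$ Steiner trees $T_1(X),\dots,T_K(X)$, not necessarily distinct. Resistances and capacitances are regarded as fixed, and the rule may use them freely. A *selection* takes one tree from the pool of each net. A *fractional selection* takes a convex combination, and its loads are defined linearly.

Let $\rho(n,K,N)$ be the best ratio that a $K$-pool rule can guarantee, over all instances, between the congestion of its best selection and the optimal congestion. Put
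$$\kappa=\lceil K/n\rceil .$$

Call an instance *routable* if no two nets share a pin and there is an edge-disjoint routing in which each tree is at most 12 times as long as a shortest Steiner tree of its net. That routing has congestion 1 and $f=0$.

**Theorem 1.** *For all $n,K,N$, every $K$-pool rule has a routable instance on which every fractional selection has congestion*
$$\Omega\!\left(\frac{N^{1/(2\kappa+1)}}{n^2K^2\log N}\right).$$

**Theorem 2.** *Fix $n$, $K$ and $\varepsilon>0$, and let $\gamma=n/(K+3n-1)$. For all sufficiently large $N$, every $K$-pool rule has a routable instance on which every fractional selection has congestion at least $N^{\gamma-\varepsilon}$ and penalty $f\ge N^{1+\gamma-\varepsilon}$.*

**Theorem 3.** *For all $n,K,N$,*
$$\rho(n,K,N)=O\!\left(nK(K+\log N)\log^2N\cdot N^{1/(\kappa+1)}\right).$$
*The bound is attained by pools in which every source–sink path is within an absolute constant factor of a shortest path.*

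## 3. Algorithm TRAP

An edge set $H$ *traps* a net $X$ if each of $T_1(X),\dots,T_K(X)$ contains an edge of $H$. We look for a small set that traps a large routable instance.

For a positive integer $R$ with $2nR\le N$, define
$$S_j=\{2(j-1)R,\dots,(2j-1)R-1\}\times\{0,\dots,R-1\},\qquad \mathcal X=S_1\times\dots\times S_n .$$
Both lower bounds use nets from $\mathcal X$. For a mass function $\mu:\mathcal X\to\mathbb R_{\ge0}$, write $|\mu|$ for the total mass.

For the algorithm assume $N\ge2n^2K$, and set
$$c=\left\lfloor\left(\frac{N}{2n^2K}\right)^{1/(2\kappa+1)}\right\rfloor,\qquad r=Kc^{\kappa+1},\qquad b=nc^\kappa,\qquad R=br .$$
The bottom $r$ rows of $S_j$ form a strip, which we divide into $b$ square *boxes* of side $r$. Assign to each $k\le K$ a pin index $j(k)$, using each index at most $\kappa$ times. Let $e_k(X)$ be an edge of $T_k(X)$ leaving the box of $X_{j(k)}$. For each $k$ there are at most $4rb=4R$ possible such edges.

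**Steps of the algorithm.**

**Step 0.** Let $\mu_0$ be the uniform probability distribution on the nets of $\mathcal X$ whose pins all lie in the strips. Set $H=\emptyset$.

**Step $k$** $(k=1,\dots,K)$.

- Partition the support of $\mu_{k-1}$ into at most $4R+R|\mu_{k-1}|$ *pieces* of mass at most $2/R$, so that $e_k$ is constant on each piece.
- Keep each piece independently with probability $1/c$, and add the edges $e_k$ of the kept pieces to $H$.
- Set $\mu_k=c\mu_{k-1}$ on the kept pieces and $\mu_k=0$ elsewhere.

The partition exists because a single net always has mass at most $c^K/(Rr)^n\le1/R$. For each value of $e_k$, fill pieces one at a time until their mass reaches $1/R$. At most one piece per value stays below $1/R$.

### 3.1. Preliminary lemmas

The following lemmas hold for every $R$ with $2nR\le N$.

**Lemma 1.** *If $H$ traps all $M$ nets of an instance, then every fractional selection has congestion at least $M/|H|$ and penalty at least $(M-|H|)_+^2/|H|$.*

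**Proof.** We have $\sum_{e\in H}y_e\ge M$. The first bound follows by averaging and the second by convexity. □

For a slope $\sigma\in[0,1]$, the *track* of a vertex $(x,y)$ is the integer $x-\lfloor\sigma y\rfloor$. Nets $X,X'\in\mathcal X$ *conflict* if $X_j$ and $X'_j$ have the same track for some $j$. Put
$$w(v,v')=\min\{1,\,2/|v-v'|\},\qquad w(v,v)=1 .$$
Our use of a random slope is a discrete form of Kaufman's projection argument [7].

**Lemma 2.** *(a) A set of nets of $\mathcal X$, no two of which conflict, is routable.*

*(b) For uniformly random $\sigma$, vertices $v,v'$ have the same track with probability at most $w(v,v')$.*

**Proof.** (a) Associate with track $t$ the following path. It visits the vertices $(t+\lfloor\sigma y\rfloor,y)$ for $y=0,\dots,R-1$, moving between consecutive ones by one step up and at most one step right. It then continues straight up. This path has at most one horizontal edge in each row and one vertical edge between any two consecutive rows. Paths of different tracks are horizontal translates of each other, so they are edge-disjoint.

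Each $S_j$ meets fewer than $2R$ tracks, and different squares meet different tracks. Hence all pins have distinct tracks, and there are fewer than $2R$ nets. For the $i$-th net, $i\ge1$, follow the paths from its pins up to row $R-1+i$ and join them along that row.

The resulting connected subgraphs are edge-disjoint. They lie in the first $2nR$ columns and $3R$ rows, and each has at most $6nR$ edges. Every Steiner tree of such a net has at least $(2n-3)R$ edges, and $6n\le12(2n-3)$.

(b) Let $(\Delta x,\Delta y)=v-v'\ne0$. Equal tracks imply $|\Delta x|\le|\Delta y|=|v-v'|$ and $|\sigma\Delta y-\Delta x|<1$. This confines $\sigma$ to an interval of length $2/|v-v'|$. □

**Lemma 3.** *Let $(\mu,H)$ be a random pair such that $H$ always traps every net in the support of $\mu$. Suppose that $\mathbb E|\mu|=1$, $\mathbb E|H|\le U$, and*
$$\mathbb E\sum_{X,X'}\mu(X)\mu(X')\sum_{j=1}^n w(X_j,X'_j)\le\frac1M. \tag{1}$$
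*Then some routable instance with $M'\ge M/2$ nets is trapped by a set $H$ with $M'/|H|\ge M/(2U)$.*

**Proof.** Choose $\sigma$ uniformly and independently. Let $\alpha$ be the largest size of a conflict-free subset of the support of $\mu$. Let $Z$ be the sum of $\mu(X)\mu(X')$ over ordered conflicting pairs, including the pairs $X=X'$.

The Motzkin–Straus inequality [9], applied to the conflict graph, states that $|\mu|^2\le\alpha Z$. Lemma 2(b) gives $\mathbb EZ\le1/M$. By Cauchy–Schwarz, $1\le\mathbb E\sqrt{\alpha Z}\le\sqrt{\mathbb E\alpha\,\mathbb EZ}$, so $\mathbb E\alpha\ge M$. Some outcome therefore satisfies
$$\alpha-\frac{M}{2U}|H|\ge\frac M2.$$
Apply Lemma 2(a) to this outcome. □

### 3.2. Proof of Theorem 1

If $N<2n^2K$, the claimed bound is $O(1)$ and a single net suffices. Otherwise run TRAP. Then $H$ traps the support of $\mu_K$, all $\mathbb E|\mu_k|$ equal 1, and $\mathbb E|H|\le5KR/c$.

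For a non-negative function $F$ on pairs of nets, put
$$E_k(F)=\mathbb E\sum_{X,X'}\mu_k(X)\mu_k(X')F(X,X').$$
Let $\chi_j(X,X')$ indicate that $X_j$ and $X'_j$ lie in the same box. In expectation, Step $k$ multiplies the product of two masses by $c$ if the nets share a piece, and by 1 otherwise. Pieces have mass at most $2/R$. Hence
$$E_k(F)\le E_{k-1}(F)+\frac{2c}{R}\max F. \tag{2}$$
We regard $e_k$ as directed out of its box, which is consistent with the count $4R$. Two nets in one piece then have $\chi_{j(k)}=1$, so
$$E_k(F)\le E_{k-1}\big(F\,c^{\chi_{j(k)}}\big). \tag{3}$$

Fix $i$. Split $w(X_i,X'_i)=F_{\rm far}+F_{\rm near}$ according to whether $|X_i-X_i'|$ exceeds $Kc$.

Summing over the columns of the strip gives $E_0(F_{\rm far})=O(\log N/R)$. Since $F_{\rm far}\le2/(Kc)$, inequality (2) gives
$$E_K(F_{\rm far})\le E_0(F_{\rm far})+4/R=O(\log N/R).$$

At most $8d$ vertices lie at distance $d\ge1$ from a given vertex. Under $\mu_0$ the pins are independent, and two independent samples of pin $j$ share a box with probability $1/b$. Thus (3) gives
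$$E_K(F_{\rm near})\le E_0\Big(F_{\rm near}\prod_j c^{\kappa\chi_j}\Big)\le c^\kappa\,\frac{1+16Kc}{Rr}\Big(1+\frac{c^\kappa}{b}\Big)^{n-1}=O(1/R).$$

So (1) holds with $M=\Omega(R/(n\log N))$. Lemmas 3 and 1 give congestion $\Omega(c/(nK\log N))$. Finally, $c\ge N^{1/(2\kappa+1)}/(2nK)$, because $(2n^2K)^{1/3}\le nK$. □

## 4. Trapping at several scales

TRAP uses boxes of one size and assigns trees to pins in advance. To prove Theorem 2, we adapt both choices to the rule.

Fix $n$ and $K$. Let $u$ be a large fixed multiple of $n$, and set
$$\lambda=\frac{(K-1)u}{n}+1,\qquad m=\lambda+3u+1=\frac u\gamma+2,\qquad b=\left\lfloor\Big(\frac N{2n}\Big)^{1/m}\right\rfloor,\qquad R=b^m .$$

### 4.1. Features of a net

For $0\le\ell\le m$, divide each $S_j$ into $b^{2\ell}$ boxes of side $b^{m-\ell}$, the boxes of *level* $\ell$. The *features* of a net $X\in\mathcal X$ are:

- $B_{j,\ell}$, the box of level $\ell$ containing $X_j$. We identify $B_{j,m}$ with $X_j$.
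- $e_{k,j,\ell}$, the first directed edge leaving $B_{j,\ell}$ on the path of $T_k(X)$ from $X_j$ to $X_{j+1}$, where $X_{n+1}=X_1$.

The set $\mathcal F$ of feature names is finite and does not depend on $N$. For a function $h$ on subsets of $\mathcal F$, write $h(A\mid A')=h(A\cup A')-h(A')$. We omit braces around single features.

Call $h$ *admissible* if it is monotone and submodular and satisfies the following conditions.

- **(H1)** If $A$ consists of box features, then $h(A)=2\sum_j\ell_j$. Here $\ell_j$ is the largest $\ell$ with $B_{j,\ell}\in A$, or 0 if there is none.
- **(H2)** $h(\mathcal F)=2mn$.
- **(H3)** $h(B_{j,\ell}\mid e_{k,j,\ell})=0$ and $h(e_{k,j,\ell}\mid B_{j,\ell})\le m-\ell$.

The next lemma is a standard uniformization argument; compare [1].

**Lemma 4.** *Every sequence of $K$-pool rules with $N\to\infty$ has a subsequence for which there are an admissible $h$ and nonempty sets $\mathcal Y\subseteq\mathcal X$ with the following property. Every $A\subseteq\mathcal F$ takes at most $b^{h(A)+o(1)}$ joint values on $\mathcal Y$, and each value is taken by at most $|\mathcal Y|\,b^{-h(A)+o(1)}$ nets of $\mathcal Y$.*

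**Proof.** Let $\nu_A(X)$ be the number of nets in $\mathcal X$ that agree with $X$ on $A$. Classify the nets by the vector $(\lfloor\log\nu_A(X)\rfloor)_{A\subseteq\mathcal F}$. There are $(\log b)^{O(1)}$ classes, so the largest class $\mathcal Y$ has $|\mathcal X|b^{-o(1)}$ members.

Pick $X^*\in\mathcal Y$. The numbers $\log_b(|\mathcal X|/\nu_A(X^*))$ lie in $[0,2mn]$. Pass to a subsequence on which they converge, and call the limits $h(A)$. Both counting bounds follow, since $\nu_A$ varies by at most a factor 2 on $\mathcal Y$.

These bounds show that the base-$b$ Shannon entropy of $A$, for a uniform net in $\mathcal Y$, tends to $h(A)$. Hence $h$ is monotone and submodular. Conditions (H1) and (H2) follow from the exact values of $\nu_A$. Condition (H3) holds because a directed edge determines the box of its tail, and at most $4b^{m-\ell}$ edges leave a box of level $\ell$. □

Given *rates* $\theta:\mathcal F\to\mathbb R_{\ge0}$, put $\theta(\Phi)=\sum_{\varphi\in\Phi}\theta(\varphi)$ and
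$$h^\theta(A)=\min_{A\subseteq\Phi\subseteq\mathcal F}\{h(\Phi)-\theta(\Phi)\}. \tag{4}$$
We shall keep each value of each feature $\varphi$ with probability $b^{-\theta(\varphi)}$. The quantity $h^\theta(A)$ controls how many values of $A$ remain. The next lemma leaves few edges while keeping all pins well spread.

**Lemma 5.** *For every admissible $h$ there are rates $\theta$ and features $e_k=e_{k,j(k),\ell(k)}$, $k=1,\dots,K$, such that*
$$h^\theta(e_k)\le m-u\quad\text{for all }k,\qquad h^\theta(B_{j,\ell})\ge\ell\quad\text{for all }j,\ell .$$

The proof is in Appendix A.

### 4.2. Proof of Theorem 2

Choose $u\ge2$ so that $(u-2)/m>\gamma-\varepsilon$. Suppose that the theorem fails for a sequence of rules with $N\to\infty$, and apply Lemmas 4 and 5.

Keep each value of each feature $\varphi$ independently with probability $b^{-\theta(\varphi)}$. A net of $\mathcal Y$ *survives* if all its feature values are kept. Give each survivor mass $\mu(X)=b^{\theta(\mathcal F)}/|\mathcal Y|$, and give all other nets mass zero. Then $\mathbb E|\mu|=1$. Let $H$ consist of the edges $e_1(X),\dots,e_K(X)$ of all survivors. It traps every survivor.

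*Size of $H$.* Let $\Phi$ attain the minimum (4) for $A=\{e_k\}$. The number of values of $e_k$ on survivors is at most the number of joint values of $\Phi$ on $\mathcal Y$ whose coordinates are all kept. The expectation of this number is at most $b^{h(\Phi)-\theta(\Phi)+o(1)}$. Therefore
$$\mathbb E|H|\le b^{m-u+o(1)} .$$

*Conflicts.* If $X,X'\in\mathcal Y$ agree on exactly the features in $\Phi$, then $\mathbb E\,\mu(X)\mu(X')=b^{\theta(\Phi)}/|\mathcal Y|^2$. Fix $X\in\mathcal Y$ and a box $Q\subseteq S_j$ of level $\ell$. Agreement with $X$ on $\Phi$, together with $X'_j\in Q$, fixes the value of $\Phi\cup B_{j,\ell}$ on $X'$. Hence
$$\sum_{X':\,X'_j\in Q}\mathbb E\,\mu(X)\mu(X')\le\frac1{|\mathcal Y|}\sum_{\Phi\subseteq\mathcal F}b^{\theta(\Phi)-h(\Phi\cup B_{j,\ell})+o(1)}\le\frac{b^{-\ell+o(1)}}{|\mathcal Y|}. \tag{5}$$
The last inequality uses $h^\theta(B_{j,\ell})\ge\ell$.

For $\ell<m$, the vertices of $S_j$ whose distance from $X_j$ lies in $(b^{m-\ell-1},b^{m-\ell}]$ are covered by nine boxes of level $\ell$. On these vertices $w(X_j,\cdot)\le2b^{\ell+1-m}$. The vertices at distance at most 1 are covered by nine boxes of level $m$. Summing (5) with these weights over $\ell$, $j$ and $X$ shows that the left side of (1) is at most $b^{1-m+o(1)}$.

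Lemma 3 now gives a routable instance with $M'\ge b^{m-1-o(1)}$ nets, trapped by a set $H$ with $M'/|H|\ge b^{u-1-o(1)}$. By Lemma 1, every fractional selection has congestion at least $b^{u-1-o(1)}$ and penalty at least $b^{m+u-2-o(1)}$. Since $b=N^{1/m-o(1)}$, this contradicts the choice of the sequence. □

## 5. Tightness of the bound

This section proves Theorem 3. Random intermediate points in nested squares are familiar from oblivious routing on meshes [3,8], and sampled candidates are analyzed in [11]. Here nearby pins share their random choices, and each pin may reject up to $\kappa-1$ trees of its net.

### 5.1. Construction of the pools

For each *scale* $r\in\{1,2,4,\dots,N\}$, partition the grid into aligned squares of side $r$. Let $Q_r(v)$ be the square containing $v$. Let $s$ be the least power of two with $s^{\kappa+1}\ge N$. The aligned squares of side $s$ are called *cells*.

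For $k\le K$ define a *hub* $z(v,k,r)\in Q_r(v)$. If $r\le s$, the hub is $v$. If $r>s$, it is uniformly random in $Q_r(v)$ and is shared by all vertices of the cell of $v$. The choices are independent over cells, indices $k$ and scales.

The *cross* of $(v,k,r)$ extends $2r$ edges from the hub in each of the four directions, stopping at the boundary of the grid. The *height* of a sink $X_j$ is the least scale that is at least $|X_j-X_1|$. The height of the source is the largest height of a sink. A pin is *active* at all scales up to its height.

For a net $X$ and an index $k$, take the union of the crosses of all its pins at their active scales. The crosses of one pin at scales $r$ and $2r$ meet, because their hubs are less than $2r$ apart. If a sink has height $r$, its square of side $r$ equals or touches that of the source. Their hubs at this scale are again less than $2r$ apart, so these crosses also meet.

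A cross has at most $8r$ edges. The union therefore joins $X_1$ to each $X_j$ by a path of length $O(|X_j-X_1|)$. Let $T_k(X)$ be a shortest-path tree from the source to the sinks within this union. This proves the assertion about path lengths.

Set
$$\beta=2K+2\log N+3,\qquad \eta=\frac1{\beta\log N}.$$
A *line* is an aligned square of side $r>s$ together with one of its rows or columns. There are at most $2N^2$ lines. A set $\mathcal H$ of lines is *sparse* if it has at most $\eta r/s$ lines belonging to each square of side $r$. It *blocks* the cell of $v$ if, for at least $\kappa$ indices $k$, some hub $z(v,k,r)$ lies on a line of $\mathcal H$ belonging to $Q_r(v)$.

**Lemma 6.** *With probability at least $2/3$, every nonempty sparse set $\mathcal H$ blocks fewer than $\beta|\mathcal H|$ cells.*

**Proof.** Fix $\mathcal H$. For a square $Q$ of side $r_Q$, let $h_Q$ be the number of its lines in $\mathcal H$. For a cell $C$ and one index $k$, the probability that some hub lies on such a line is at most
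$$\pi_C=\sum_{Q\supset C}\frac{h_Q}{r_Q}\le\frac{\eta\log N}{s}\le\frac1{Ks}.$$
So $C$ is blocked with probability at most $(K\pi_C)^\kappa\le Ks^{1-\kappa}\pi_C$. Moreover,
$$\sum_C\pi_C=\sum_Q\frac{h_Q}{r_Q}\Big(\frac{r_Q}{s}\Big)^2\le\frac{N|\mathcal H|}{s^2}.$$

The number $Z$ of blocked cells is thus a sum of independent indicators with $\mathbb EZ\le K|\mathcal H|$. It follows that $\mathbb E2^Z\le2^{2K|\mathcal H|}$, and
$$\Pr\{Z\ge\beta|\mathcal H|\}\le(8N^2)^{-|\mathcal H|}.$$
The sum over all nonempty sparse sets is at most $\sum_{i\ge1}4^{-i}=1/3$. □

Fix hubs with this property. They define a $K$-pool rule.

### 5.2. Tree selection

Consider an instance with optimal congestion $q$. Pins of different nets are counted separately, even when they occupy the same vertex.

**Claim 1.** An aligned square of side $r$ contains at most $36nqr$ pins active at scale $r$.

**Proof.** Such a pin is at distance greater than $r/2$ from another pin of its net. In an optimal routing, that net therefore uses at least $r/2$ edges of the concentric square of side $3r$. This square has at most $18r^2$ edges, so there are at most $36qr$ such nets. □

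Put $W=36nqs$ and $\Lambda=2KW/\eta$. A pair $(p,k)$ *uses* a line of a square $Q$ of side $r$ if the pin $p$ lies in $Q$, is active at scale $r$, and has its hub $z(p,k,r)$ on the line.

Given a set $P$ of pins, call a line *heavy* if more than $\Lambda$ pairs $(p,k)$ with $p\in P$ use it. An index $k$ is *bad* for $p$ if $(p,k)$ uses a heavy line.

**Algorithm SELECT.**

**Step 0.** Let $P$ be the set of all pins.

**Step 1.** While $P\ne\emptyset$, take a pin of $P$ with fewer than $\kappa$ bad indices. Mark these indices as rejected for its net, remove the pin from $P$, and update the heavy lines.

**Step 2.** For each net, select a tree whose index has not been rejected.

**Claim 2.** Both steps can be carried out, and the selection has congestion at most $5\Lambda\log N+10W$.

**Proof.** Suppose that every pin of a nonempty $P$ has at least $\kappa$ bad indices. Let $\mathcal H\ne\emptyset$ be the set of heavy lines. Let $P_Q$ be the number of pins of $P$ in a square $Q$ that are active at its scale. Then $Q$ has at most $2KP_Q/\Lambda=\eta P_Q/W$ heavy lines. Claim 1 gives $P_Q\le Wr_Q/s$, so $\mathcal H$ is sparse.

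Suppose that $P$ meets $t$ cells. By Claim 1, a cell contains at most $W$ pins active at any scale above $s$. Hence $\sum_QP_Q\le Wt\log N$, the sum being over squares of side greater than $s$. This gives $|\mathcal H|\le t/\beta$. But $\mathcal H$ blocks all $t$ cells, contrary to Lemma 6. So Step 1 succeeds. Step 2 succeeds because each net has at most $n(\kappa-1)<K$ rejected indices.

Now fix a line, and consider the pins that use it with their selected index. When the first of them was removed, all of them were in $P$ and the line was not heavy. Hence there are at most $\Lambda$ of them.

A horizontal edge lies in a cross of scale $r$ only if the hub is in the row of that edge and in one of at most five aligned squares. The same holds for vertical edges and columns. Each scale $r>s$ therefore contributes at most $5\Lambda$ to the load. By Claim 1, the remaining scales contribute at most $\sum_{r\le s}5\cdot36nqr\le10W$. □

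Since $s\le2N^{1/(\kappa+1)}$, Claim 2 completes the proof of Theorem 3.

**Corollary 1.** *(a) Fix $n\ge2$ and $0<\varepsilon<1$. The least $K$ with $\rho(n,K,N)\le N^{\varepsilon+o(1)}$ satisfies*
$$n(1/\varepsilon-3)+1\le K\le n(\lceil1/\varepsilon\rceil-2)+1 .$$

*(b) If $n\le(\log N)^{O(1)}$, then $K=\Theta(n\log N/\log\log N)$ is necessary and sufficient for $\rho(n,K,N)\le(\log N)^{O(1)}$.*

**Proof.** Part (a) follows from Theorems 2 and 3, and sufficiency in (b) follows from Theorem 3. For necessity we may assume $K\le n\log N$. Theorem 1 then forces $N^{1/(2\kappa+1)}\le(\log N)^{O(1)}$. Thus $\kappa=\Omega(\log N/\log\log N)$, and $K>n(\kappa-1)$. □

**Remark 1.** Suppose that all edges have the same resistance and the same capacitance. Then every tree of Section 5.1 has critical Elmore delay within a factor $O(n)$ of the minimum, the same order as the guarantee for MAD in [10]. Indeed, any sink delay is at most the sum, over all capacitances in the tree, of the capacitance times its resistance to the source (including the source resistance). This is at most the sum of the delays of the $n-1$ source–sink paths taken alone. Each path has constant stretch, so each of these delays is $O(1)$ times the optimum.

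**Remark 2.** Selecting connections separately can be polynomially better than selecting whole trees. Splitting every net into source–sink pairs multiplies the optimal congestion by at most $n-1$. By Theorem 3 for two pins, seven candidate paths per pair then give ratio $N^{1/5+o(1)}$ for every fixed $n$. By Theorem 1, seven candidate trees per net cannot beat $N^{1/3-o(1)}$ for any fixed $n\ge7$.

## 6. Conclusion

When pools are computed deterministically one net at a time, their size per pin controls the achievable congestion on a grid. For fixed $n$, we have determined the pool size needed for a given exponent to within fewer than $2n$ trees. With pools of constant size, no improvement of such a generator or of the selection algorithm removes the polynomial loss in the worst case. This gives a reason for including a stage that sees other nets, such as the history based stage of [10]. The exact exponent for given $n$ and $K$ remains open.

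## Appendix A. Theoretical analysis of the sampling rates

Here we prove Lemma 5. The difficulty is that a rule may make all its trees depend on the position of one pin. Sampling their edges can then leave too few positions for that pin.

We protect pins by *freezing* them when they have lost enough information, an idea related to the density-restoring arguments of [5]. A first pass chooses the edges and may sample them too strongly. A second pass lowers the rates.

### A.1. The sampling operation

Let $g$ be monotone and submodular. *Sampling* a feature $\varphi$ at rate $a\ge0$ replaces $g$ by
$$g'(A)=\min\{g(A),\,g(A\cup\varphi)-a\}=g(A)-\big(a-g(\varphi\mid A)\big)_+ . \tag{A.1}$$
This is (4) with a single nonzero rate. It has three properties.

- **(P1)** The result is monotone and submodular. Starting from $h$, a sequence of samplings with total rates $\theta$ produces $h^\theta$, in any order.
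- **(P2)** No conditional value $g(A\mid A')$ increases.
- **(P3)** The value $g(A)$ falls by an amount between $0$ and $a$. It is unchanged if $g(\varphi\mid A)\ge a$, and falls by exactly $a$ if $g(\varphi\mid A)=0$.

In (P1), monotonicity and the identity $(h^\theta)^{\theta'}=h^{\theta+\theta'}$ follow directly from (4). Submodularity follows by taking the union and intersection of two minimizing sets. For (P2), the decrease in (A.1) is a non-decreasing function of $A$, by submodularity. Property (P3) is immediate.

By (H1)–(H3) and (P2), every $g$ obtained from $h$ by sampling satisfies
$$g(B_{j,\ell'}\mid B_{j,\ell})\le2(\ell'-\ell)_+,\qquad g(B_{j,\ell}\mid e_{k,j,\ell})=0,\qquad g(\mathcal F\mid X_1,\dots,X_n)=0. \tag{A.2}$$

### A.2. Algorithm PLAN

The algorithm maintains a function $g$ and a set $J\subseteq[n]=\{1,\dots,n\}$ of frozen pins. For each pin it also keeps a level $L_j$ and the total rate $\Theta_j\le L_j$ spent on its boxes. Write $X_I=\{X_j:j\in I\}$. In terms of the current state, define
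$$B_j=B_{j,L_j},\qquad a_j=g(B_j\mid X_J)-(L_j-\Theta_j),\qquad D(I)=\sum_{j\in I}(2m-\Theta_j)-g(X_I).$$

**Step 0.** Set $g=h$, $J=\emptyset$, $k=1$, and $L_j=\Theta_j=0$ for all $j$.

**Step 1.** Take any $j\notin J$ and make one move.

- (a) If $a_j<u$, increase $L_j$ by 1.
- (b) If $a_j\ge u$ and $\Theta_j<L_j$, sample $B_j$ at rate 1 and increase $\Theta_j$ by 1.
- (c) If $a_j\ge u$ and $\Theta_j=L_j$, set $e_k=e_{k,j,L_j}$, sample $e_k$ at rate $u$, and increase $k$ by 1.

**Step 2.** If $k>K$, stop. Otherwise replace $J$ by an inclusion-maximal set $I\supseteq J$ with $D(I)\ge\lambda|I|$, and go to Step 1.

**Claim 3.** PLAN is well defined and terminates. At the end, every $j$ satisfies
$$L_j\le m-u,\qquad g(X_j\mid B_j)\ge m-L_j+u. \tag{A.3}$$

**Proof.** *Frozen pins are unaffected.* Whenever $\varphi$ is sampled, its rate is at most $g(\varphi\mid X_J)$. In move (b), this holds because $g(B_j\mid X_J)\ge a_j\ge1$. In move (c), (A.2) gives $g(e_k\mid X_J)\ge g(B_j\mid X_J)=a_j\ge u$.

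By (P3), a move leaves $g(X_J)$ and $D(J)$ unchanged. Hence $D(J)\ge\lambda|J|$ throughout, and Step 2 is possible. For $i\in J$, submodularity and (A.2) show that $g(\varphi\mid X_i)$ and $g(\varphi\mid B_i)$ are at least $g(\varphi\mid X_J)$. So $g(X_i)$, $g(B_i)$ and their difference $g(X_i\mid B_i)$ never change after $i$ is frozen.

*An unfrozen pin exists.* Initially $D([n])=0$. By (A.2) and (P3), moves (a) and (b) preserve $D([n])$, and move (c) increases it by $u$. At the start of Step 1 we therefore have $D([n])\le(K-1)u<\lambda n$, so $J\ne[n]$.

*Unfrozen pins have $a_j\le u+1$.* Initially $a_j=0$. Move (a) for $j$ starts with $a_j<u$ and raises it by at most $2-1=1$, by (A.2). Move (b) for $j$ lowers both $g(B_j\mid X_J)$ and $L_j-\Theta_j$ by exactly 1. No other sampling increases $a_j$, by (P2). Enlarging $J$ does not increase it either, by submodularity.

*The estimate.* Consider the start of Step 1 and any $j\notin J$. We have
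$$D(J\cup\{j\})<\lambda(|J|+1)\le D(J)+\lambda.$$
This follows from the maximality of $J$, or from $D\equiv0$ in the first iteration. Equivalently, $g(X_j\mid X_J)>2m-\Theta_j-\lambda$. Therefore
$$\begin{aligned}
g(X_j\mid B_j)&\ge g(X_j\mid X_J)-g(B_j\mid X_J)\\
&>(2m-\Theta_j-\lambda)-(u+1+L_j-\Theta_j)\\
&=m-L_j+2u .
\end{aligned}$$
The left side is at most $2(m-L_j)$ by (A.2). So $L_j<m-2u$, and move (a) stays within the available levels.

One move lowers $g(X_j\mid B_j)-(m-L_j)$ by at most $u$. For a sampling this follows from (P3), and move (a) lowers it by at most 1. Thus (A.3) holds after the move for every pin that was unfrozen before it. Freezing preserves (A.3) from then on.

Finally, every move increases one of the bounded integers $L_j$, $\Theta_j$, $k$, so the algorithm terminates. □

### A.3. Proof of Lemma 5

Let $g$, $L_j$ and $B_j$ have their final values. Let $h_0$ be obtained from $h$ by performing only the box samplings of PLAN.

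For every $j$ and $\ell$, the total rate on $B_{j,0},\dots,B_{j,\ell}$ is at most $\ell$. This is because levels only increase and $\Theta_j\le L_j$ at all times. The minimum defining $h_0(B_{j,\ell})$ is attained on a set of box features. If the largest levels in this set are $\ell_1,\dots,\ell_n$, then (H1) gives
$$h_0(B_{j,\ell})\ge\sum_i(2\ell_i-\ell_i)\ge\ell. \tag{A.4}$$

If $e_k=e_{k,j,\ell}$, the total rate on $B_{j,0},\dots,B_{j,\ell}$ is exactly $\ell$, by the condition in move (c). Taking $\Phi=\{e_k,B_{j,0},\dots,B_{j,\ell}\}$ in (4) gives
$$h_0(e_k)\le2\ell+(m-\ell)-\ell=m .$$

For $k=1,\dots,K$, obtain $h_k$ from $h_{k-1}$ by sampling $e_k$ at rate
$$\theta_k=\big(h_{k-1}(e_k)-(m-u)\big)_+\le u .$$
By (P1), $h_K=h^\theta$ for the resulting rates $\theta$. By construction, $h_K(e_k)\le m-u$ for all $k$.

Formula (A.1) and monotonicity give $h_k(A)\ge\min\{h_{k-1}(A),m-u\}$ for every $A$. Together with (A.4), this proves
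$$h_K(B_{j,\ell})\ge\ell\qquad(\ell\le m-u).$$

It remains to treat $\ell>m-u$. Since $\theta_k\le u$, property (P1) shows that $g$ is obtained from $h_K$ by further samplings. By (P2) and (A.3),
$$h_K(X_j)=h_K(B_j)+h_K(X_j\mid B_j)\ge L_j+g(X_j\mid B_j)\ge m+u .$$
For $\ell>m-u$, (A.2) now yields
$$h_K(B_{j,\ell})\ge m+u-2(m-\ell)\ge\ell.\qquad\square$$
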